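# A Short Proof of the Direct Theorem for Lossless Joint Source-Channel Coding Based on Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Qiu gave a sufficient condition, in terms of the joint spectrum of a random linear code, for transmitting a general finite-alphabet source over a general channel by interleaving, dithering and quantizing the code. We give a short proof of their theorem with no added assumptions. Their spectrum penalty can be charged once, to the transmitted codeword, instead of to each competitor. The average error probability of the ordinary maximum a posteriori decoder is then bounded by one application of Markov's inequality.

## I. Introduction

A single code can both compress a source and protect it against noise. Such a joint design may have a larger error exponent than a separate one [1], and on multiple-access channels it can succeed where separation fails [2]. Yang and Qiu [3] built joint codes for general sources and channels out of linear codes. Their main theorem has the form of Han's direct theorem [4, Theorem 3.8.1], with an added penalty $\beta'$ that depends on the joint spectrum of the code and varies from codeword to codeword. Their proof attaches a penalty to each competing message, builds these penalties into a threshold decoder, and estimates two error events separately. The multiple-access extension [5, Lemma 3.1] is set up in the same way.

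Is a specially built decoder needed? We show that it is not. Once the transmitted codeword is known, the law of *every* other codeword is at most its prior law times the penalty of the *transmitted* one. The penalty is thus a constant in the conditional error analysis, and the standard Markov estimate for maximum a posteriori (MAP) decoding [6]–[9] applies directly. This proves [3, Theorem 1] in full, and no coding theorem or lemma is quoted along the way.

## II. Linear Codes, Types and Joint Spectra

The definitions in this section are those of [3]. Let $\mathcal V$ and $\mathcal U$ be finite abelian groups, with $|\mathcal V|\ge2$ to exclude a trivial source. A *random linear code* is a random homomorphism $F:\mathcal V^n\to\mathcal U^l$.

Write $P_v$ for the *type* (empirical distribution) of a sequence $v$. For types $P$ and $Q$ of sequences in $\mathcal V^n$ and $\mathcal U^l$, let $\mathcal T_P$ and $\mathcal T_Q$ be the sets of sequences having these types. The *joint spectrum* of a subset of $\mathcal V^n\times\mathcal U^l$ assigns to $(P,Q)$ the fraction of its elements that lie in $\mathcal T_P\times\mathcal T_Q$. Dividing the expected joint spectrum of the graph of $F$ by that of the whole space gives

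$$
\alpha(F)(P,Q)=|\mathcal U|^l\,
\frac{E\,\bigl|\{(a,b)\in\mathcal T_P\times\mathcal T_Q: F(a)=b\}\bigr|}{|\mathcal T_P|\,|\mathcal T_Q|}. \tag{1}
$$

Let $\Sigma_n$ and $\Sigma_l$ be uniform permutations of the coordinates, and let the dither $\bar U$ be uniform on $\mathcal U^l$. Take $F,\Sigma_n,\Sigma_l,\bar U$ to be independent, and put

$$
\tilde F=\Sigma_l\circ F\circ\Sigma_n,\qquad \hat F(v)=\tilde F(v)+\bar U .
$$

The map $\tilde F$ is again a homomorphism. We need one fact about it, which is [3, Proposition 3].

**Proposition 1.** *For all $v\in\mathcal V^n$ and $u\in\mathcal U^l$,*

$$
\Pr\{\tilde F(v)=u\}=|\mathcal U|^{-l}\,\alpha(F)(P_v,P_u).
$$

*Proof.* The event says that $F(a)=b$ for $(a,b)=(\Sigma_n v,\Sigma_l^{-1}u)$. This pair is uniform on $\mathcal T_{P_v}\times\mathcal T_{P_u}$ and independent of $F$, so the probability is the fraction in (1). $\square$

## III. MAP Decoding of the Scheme Based on Linear Codes

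For each $n$, let $V^n$ have an arbitrary distribution $P_{V^n}$ on $\mathcal V^n$, and let $W^m$ be an arbitrary channel from $\mathcal X^m$ to $\mathcal Y^m$. The lengths $m=m_n$ and $l=l_n$ may depend on $n$. Following [3], the source is *$(R,\epsilon)$-transmissible* if there are codes with $\limsup n/m_n\le R$ whose error probabilities have limit superior at most $\epsilon$.

The scheme of [3] takes a random linear code $F_n:\mathcal V^n\to\mathcal U^l$ and any map $q_n:\mathcal V^n\times\mathcal U^l\to\mathcal X^m$, called the *quantization*. Its encoder is

$$
\Phi_n(v)=q_n\bigl(v,\hat F_n(v)\bigr).
$$

The randomness of the encoder is independent of the source and known to the decoder. The channel input is $X^m=\Phi_n(V^n)$ and the output is $Y^m$. On receiving $y$, the optimal (MAP) decoder returns a word $v$ maximizing the *score* $P_{V^n}(v)W^m(y|\Phi_n(v))$, with ties broken arbitrarily. Let $\epsilon_n$ be its error probability, averaged over source, channel and encoder.

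Put $q_n^{-1}(v,x)=\{u:q_n(v,u)=x\}$. The dither makes each $\hat F_n(v)$ uniform, so

$$
P_{X^m|V^n}(x|v)=\frac{|q_n^{-1}(v,x)|}{|\mathcal U|^l},\qquad
P_{Y^m}(y)=\sum_{v,u}\frac{P_{V^n}(v)}{|\mathcal U|^l}\,W^m\bigl(y|q_n(v,u)\bigr). \tag{2}
$$

The channel alphabets need not be discrete. Since $q_n$ has finite range, only finitely many output laws occur, and $W^m(y|x)$ and $P_{Y^m}(y)$ may be read as densities with respect to their sum.

For $(v,x)$ with $B=q_n^{-1}(v,x)\neq\emptyset$, the penalty of [3] is

$$
\beta'(v,x)=\max_{P\ne P_{0^n},\;u'\in\mathcal U^l}\ \frac1{|B|}\sum_{u\in B}\alpha(F_n)(P,P_{u-u'}), \tag{3}
$$

where $P$ ranges over types of sequences in $\mathcal V^n$. The analysis consists of two lemmas.

**Lemma 1.** *If $q_n^{-1}(v,x)\ne\emptyset$, then for every $v'\ne v$ and $u'\in\mathcal U^l$,*

$$
\Pr\{\hat F_n(v')=u'\mid\Phi_n(v)=x\}\le\beta'(v,x)\,|\mathcal U|^{-l}.
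$$

*Proof.* Let $B=q_n^{-1}(v,x)$. The word $\hat F_n(v')$ is uniform whatever the value of $\tilde F_n$, so it is independent of $\hat F_n(v)-\hat F_n(v')=\tilde F_n(v-v')$. Hence

$$
\Pr\{\hat F_n(v')=u'\mid\Phi_n(v)=x\}
=\frac{\sum_{u\in B}|\mathcal U|^{-l}\Pr\{\tilde F_n(v-v')=u-u'\}}{|B|\,|\mathcal U|^{-l}} .
$$

By Proposition 1, the right side is $|\mathcal U|^{-l}$ times the average in (3) with $P=P_{v-v'}\ne P_{0^n}$. $\square$

Summing over $u'$ shows that $\beta'\ge1$. The point of the lemma is that $\beta'$ is evaluated at the pair on which we condition. In [3, Lemma 1] it is evaluated at the other pair. At the level of codewords the two forms are equivalent by Bayes' rule, but only the present one gives a factor common to all competitors.

**Lemma 2.** *For every $F_n$ and $q_n$,*

$$
\epsilon_n\le E\min\{1,\rho_n\},\qquad\text{where}\quad
\rho_n=\frac{\beta'(V^n,X^m)\,P_{Y^m}(Y^m)}{P_{V^n}(V^n)\,W^m(Y^m|X^m)} .
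$$

For independent codewords, where no penalty appears, bounds of this kind are well known. They follow by Markov's inequality [8] from the random-coding union bound [6], whose source-channel version is in [7]. Averaging the total score of the wrong messages, as we do next, is the device of [9] and [10].

*Proof of Lemma 2.* Condition on $(V^n,X^m,Y^m)=(v,x,y)$. Almost surely $P_{V^n}(v)W^m(y|x)>0$. The source is independent of the encoder, and the channel sees only $x$, so the conditional law of $\hat F_n$ is its law given $\Phi_n(v)=x$.

The decoder errs only if the total score of the wrong messages,

$$
T=\sum_{v'\ne v}P_{V^n}(v')\,W^m\bigl(y|q_n(v',\hat F_n(v'))\bigr),
$$

is at least the true score $P_{V^n}(v)W^m(y|x)$. By Lemma 1 and (2),

$$
E[T\mid v,x,y]\le\beta'(v,x)\sum_{v',u'}\frac{P_{V^n}(v')}{|\mathcal U|^l}\,W^m\bigl(y|q_n(v',u')\bigr)=\beta'(v,x)\,P_{Y^m}(y).
$$

By Markov's inequality, the conditional error probability is at most $\rho_n$. It is also at most $1$, and averaging gives the claim. $\square$

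We can now state and prove the main theorem of [3].

**Theorem 1.** *Let the source, the channel, the random linear codes $F_n$ and the quantizations $q_n$ be as above. Suppose that $\limsup n/m_n\le R$, and that for some $\gamma_n>0$ with $n\gamma_n\to\infty$,*

$$
\limsup_{n\to\infty}\Pr\Bigl\{\frac1n\ln\frac{W^m(Y^m|X^m)}{P_{Y^m}(Y^m)}
\le\frac1n\ln\frac1{P_{V^n}(V^n)}+\frac1n\ln\beta'(V^n,X^m)+\gamma_n\Bigr\}\le\epsilon. \tag{4}
$$

*Then $\limsup\epsilon_n\le\epsilon$, and the source is $(R,\epsilon)$-transmissible by this scheme.*

*Proof.* The event in (4) is $\{\rho_n\ge e^{-n\gamma_n}\}$. Splitting the expectation in Lemma 2 on this event gives

$$
\epsilon_n\le\Pr\{\rho_n\ge e^{-n\gamma_n}\}+e^{-n\gamma_n}, \tag{5}
$$

so $\limsup\epsilon_n\le\epsilon$. For each $n$, some realization of the encoder has error probability at most the average $\epsilon_n$. $\square$

The splitting step is standard; see, for example, the proof of [11, Theorem 1]. Inequality (5) holds for every $n$ and every $\gamma_n>0$, and it is exactly the finite-length bound of [3, Lemma 2]. The further hypothesis $\gamma_n\to0$ in [3] is not used.

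As an example, let $\mathcal V=\mathcal U$ be a finite field and let $F_n$ be given by a uniformly random matrix. Then $\tilde F_n(v)$ is uniform for every $v\neq0^n$, so $\beta'\equiv1$ by Proposition 1. In this case (4) is Han's condition for the input distribution in (2).

## IV. Conclusions and Discussion

The theorem of Yang and Qiu follows from one counting identity, one conditional probability and Markov's inequality. The proof needs no decoding sets and no separate estimates for missed and false detections. The decoder uses neither $\beta'$ nor $\gamma_n$, and Lemma 2 is a parameter-free bound that is never weaker than (5).

The closest earlier analyses of optimal decoding for dependent codewords are the channel coding bounds of Shulman and Feder [12], Bennatan and Burshtein [13], and Liu and Effros [14]. They maximize a spectrum ratio over types and use the resulting constant for all codewords. Such a constant does not give Theorem 1 at full strength. For one and the same code, $\beta'(v,x)$ equals $\max_{P\ne P_{0^n},Q}\alpha(F_n)(P,Q)$ when $q_n^{-1}(v,x)$ is a single point, and equals $1$ when it is all of $\mathcal U^l$.

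The scheme, the penalty and the theorem are due to [3], and the Markov estimate is standard. Our contribution is the direction of conditioning in Lemma 1, which lets that estimate keep the codeword-dependent penalty with no change to the decoder. We have treated only the point-to-point theorem, not its multiple-access extension [5].

## References

[1] Y. Zhong, F. Alajaji, and L. L. Campbell, "On the joint source-channel coding error exponent for discrete memoryless systems," *IEEE Trans. Inform. Theory*, vol. 52, no. 4, pp. 1450–1468, 2006.

[2] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inform. Theory*, vol. 26, no. 6, pp. 648–657, 1980.

[3] S. Yang and P. Qiu, "On the performance of lossless joint source-channel coding based on linear codes," in *Proc. IEEE Information Theory Workshop*, Chengdu, 2006. arXiv:cs/0610112.

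[4] T. S. Han, *Information-Spectrum Methods in Information Theory*. Berlin: Springer, 2003.

[5] S. Yang, Y. Chen, and P. Qiu, "Linear-codes-based lossless joint source-channel coding for multiple-access channels," *IEEE Trans. Inform. Theory*, vol. 55, no. 4, 2009. arXiv:cs/0611146.

[6] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

[7] A. Tauste Campo, G. Vazquez-Vilar, A. Guillén i Fàbregas, and A. Martinez, "Random-coding joint source-channel bounds," in *Proc. IEEE Int. Symp. Information Theory*, 2011.

[8] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations," *IEEE Trans. Inform. Theory*, vol. 60, no. 5, 2014. arXiv:1303.6166.

[9] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE Int. Symp. Information Theory*, 2013. arXiv:1303.0696.

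[10] H.-C. Cheng, "Simple and tighter derivation of achievability for classical communication over quantum channels," arXiv:2208.02132.

[11] F. Molina and A. Guillén i Fàbregas, "Mismatch capacity under stochastic decoding," arXiv:2604.17964, 2026.

[12] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inform. Theory*, vol. 45, no. 6, pp. 2101–2104, 1999.

[13] A. Bennatan and D. Burshtein, "On the application of LDPC codes to arbitrary discrete-memoryless channels," *IEEE Trans. Inform. Theory*, vol. 50, no. 3, pp. 417–437, 2004.

[14] Y. Liu and M. Effros, "Finite-blocklength and error-exponent analyses for LDPC codes in point-to-point and multiple access communication," arXiv:2005.06428, 2020.
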